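# A Short Proof of the Mixed Limit Theorem for Random Configurations on a Cycle

Claude

*Autonomous unpublished manuscript*

Grenander and Sethuraman proved that certain Gibbs distributions on a cycle of $n$ sites converge, after rescaling, to a stationary Gaussian process on the circle when the coupling parameter $\varepsilon$ satisfies $n\varepsilon\to1$. The acceptor function is Gaussian, and the single-site potential is asymptotically quadratic at the origin and bounded below by a positive quadratic. We prove this theorem by one application of dominated convergence and the addition formula for the hyperbolic cosine. Gaussian and non-Gaussian weights are treated together, and the upper growth condition originally placed on the potential is not needed.

*Key words and phrases:* mixed limit theorems, pattern analysis, Markov random fields, Brownian bridge.

## 1. Introduction

Arrange the sites $\mathbf Z_n=\{0,1,\dots,n-1\}$, $n\ge3$, in a cycle, so that indices are read modulo $n$. A *configuration* attaches a real number to each site. A standard prior in pattern theory gives the random configuration $\mathbf Y_n=(Y_0,\dots,Y_{n-1})$ a density proportional to

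$$\prod_{i=0}^{n-1}A\Big(\frac{y_{i+1}-y_i}{\varepsilon}\Big)\prod_{i=0}^{n-1}Q(y_i). \tag{1.1}$$

Here $A$ is the *acceptor function*, $Q$ the *weight function* and $\varepsilon>0$ the *coupling parameter*. We take

$$A(y)=e^{-y^2/2},\qquad Q(y)=\exp\{-\tfrac12\,y^2(q+c(y))\}, \tag{1.2}$$

where $q>0$ and $c$ is a real Borel function such that

$$c(y)\to0\ \text{ as } y\to0,\qquad c\ge-\delta\ \text{ for some }\delta\in(0,q). \tag{1.3}$$

The *mixed limit* is the one in which $n\to\infty$ and $\varepsilon\to0$ with $n\varepsilon\to1$. Stochastic relaxation is expensive in this regime, so a limit law that can stand in for the prior is useful.

Chow and Grenander (1985) obtained a Gaussian limit at a single site, for a rectangular acceptor function. Grenander and Sethuraman (1994) studied the model (1.1)–(1.3) under the further condition $c(y)\le y^2$. Their main result, Theorem 3, says that the polygon through the values $Y_i/\sqrt\varepsilon$ converges weakly, in the uniform topology, to a stationary Gaussian process on the circle. Their Theorem 1 is the case $c=0$.

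Their proof has two stages. For $c=0$ they factor and invert a circulant matrix, find the asymptotics of the inverse, and obtain tightness from fourth moments. For general $c$ they estimate a ratio of partition functions through the eigenvalues of that matrix, deduce uniform integrability, and finish by contiguity.

Here we first write the configuration as a constant plus a sampled Brownian bridge. Dominated convergence then shows that all the models in question have the same weak limit. To identify the limit we may choose any one model, and we choose one whose covariance at the sites is exactly the desired covariance for every $n$. No tightness criterion, moment bound, eigenvalue estimate or contiguity argument is used. All we need to know about the Brownian bridge is its finite dimensional densities and the continuity of its paths.

Both ingredients have a history. A Brownian bridge plus a Lebesgue distributed constant is the *circular Brownian motion* of McKean and Vaninsky (1994); see also Cambronero, Ramírez and Rider (2006, Section 1), where the centered bridge appears. Separating the mean of a closed path and bounding the potential by convexity are familiar in the theory of path integrals; see Feynman and Hibbs (1965) and Symanzik (1965). The exact model of Lemma 1 is given by Huang and Li (2022, Remark 3.1), and it can also be extracted from formula (2.9) of Grenander and Sethuraman. We verify it directly. The contribution of this note is to combine these devices into a short proof of the limit theorem.

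Section 2 describes the exact model. Section 3 proves the limit theorem, with the result of Grenander and Sethuraman as Corollary 1.

## 2. A Gaussian Markov Random Field with Exact Covariance

Let $M$ be the interval $[0,1]$ with its endpoints identified, and let $C(M)$ be the space of continuous real functions on $M$ with the supremum norm. Put $a=\sqrt q$ and

$$R(s,t)=\frac{\cosh\big(a(|s-t|-\frac12)\big)}{2a\sinh(a/2)},\qquad 0\le s,t\le1. \tag{2.1}$$

We write $\mathscr P$ for the law on $C(M)$ of the centered Gaussian process with covariance $R$. Its existence will also follow from the proof of Theorem 1.

Set $h=a/n$ and

$$\varepsilon_n^*=\frac{\sinh h}{a},\qquad q_n^*=\frac{2(\cosh h-1)}{(\varepsilon_n^*)^2}. \tag{2.2}$$

These numbers are positive, $n\varepsilon_n^*\to1$, and $q_n^*\to q$.

**Lemma 1.** *The centered Gaussian distribution on $\mathbb R^n$ with density proportional to*

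$$\exp\Big\{-\frac1{2\varepsilon_n^*}\sum_{i=0}^{n-1}(x_{i+1}-x_i)^2-\frac{\varepsilon_n^*}{2}\sum_{i=0}^{n-1}q_n^*x_i^2\Big\}$$

*has covariance matrix $\big(R(i/n,j/n)\big)_{0\le i,j<n}$.*

*Proof.* By (2.2), the exponent is $-\frac12\mathbf x'K\mathbf x$, where $K$ is the symmetric matrix given by

$$\varepsilon_n^*(K\mathbf x)_i=2x_i\cosh h-x_{i-1}-x_{i+1}.$$

Let $r_i=\cosh(ih-a/2)/(2a\sinh(a/2))$ for $0\le i\le n$. Then $r_i=r_{n-i}$. In particular $r_n=r_0$, so $\mathbf r$ is a configuration on the cycle. The identity $\cosh(v-h)+\cosh(v+h)=2\cosh v\cosh h$ gives $(K\mathbf r)_i=0$ for $1\le i\le n-1$. At the remaining site,

$$\varepsilon_n^*(K\mathbf r)_0=2(r_0\cosh h-r_1)=\frac{\cosh(a/2)\cosh h-\cosh(a/2-h)}{a\sinh(a/2)}=\frac{\sinh h}{a}=\varepsilon_n^* .$$

Thus $K\mathbf r=(1,0,\dots,0)'$. Since $K$ commutes with cyclic shifts, $(K^{-1})_{ij}=r_{|i-j|}=R(i/n,j/n)$. ∎

## 3. Convergence of Gaussian and Non-Gaussian Random Fields

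For $\mathbf x\in\mathbb R^n$, let $g_n(\mathbf x)\in C(M)$ be the function that equals $x_i$ at $i/n$ and is linear between consecutive points of this grid. Let $\mathbf X_n$ have density proportional to

$$\exp\Big\{-\frac1{2\varepsilon_n}\sum_{i=0}^{n-1}(x_{i+1}-x_i)^2-\frac{\varepsilon_n}{2}\sum_{i=0}^{n-1}V_n(x_i)\Big\}, \tag{3.1}$$

where $\varepsilon_n>0$ and the $V_n$ are real Borel functions satisfying

$$V_n(x)\to qx^2\quad\text{uniformly on bounded sets}, \tag{3.2}$$

$$V_n(x)\ge\kappa x^2\quad\text{for all $n$ and $x$, with some fixed }\kappa>0. \tag{3.3}$$

Letting the potential depend on $n$ puts the model of Lemma 1 and the rescaled model (1.1) in the same family.

**Theorem 1.** *Let $q>0$, and let $\mathbf X_n$ have the distribution (3.1). If $n\varepsilon_n\to1$ and (3.2) and (3.3) hold, then the law of $g_n(\mathbf X_n)$ converges weakly on $C(M)$ to $\mathscr P$.*

*Proof.* We begin by expressing the law of $g_n(\mathbf X_n)$ through a standard Brownian bridge $B$ on $[0,1]$. Its paths belong to $C(M)$. Put $\xi_i=\sqrt{n\varepsilon_n}\,B(i/n)$, so that $\xi_0=0$ and $(\xi_1,\dots,\xi_{n-1})$ has density proportional to

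$$\exp\Big\{-\frac1{2\varepsilon_n}\sum_{i=0}^{n-1}(z_{i+1}-z_i)^2\Big\},\qquad z_0=z_n=0. \tag{3.4}$$

Let $\bar\xi=n^{-1}\sum_{i=0}^{n-1}\xi_i$ and $B_n=g_n(\xi_0,\dots,\xi_{n-1})-\bar\xi$. Then $\sum_{i=0}^{n-1}B_n(i/n)=0$. Since each path of $B$ is uniformly continuous and $n\varepsilon_n\to1$, we also have, path by path,

$$B_n\to B_\infty:=B-\int_0^1B(t)\,dt\quad\text{uniformly on }M. \tag{3.5}$$

For $f\in C(M)$ define

$$H_n(f)=\frac{\varepsilon_n}2\sum_{i=0}^{n-1}V_n(f(i/n)),\qquad H(f)=\frac q2\int_0^1f(t)^2\,dt.$$

Let $F:C(M)\to[0,1]$ be continuous. In the integral of $F(g_n(\mathbf x))$ against (3.1), substitute $x_0=u$ and $x_i=u+z_i$ for $1\le i\le n-1$. The Jacobian is $1$, and the first sum in (3.1) becomes the sum in (3.4). Integration over the $z_i$ is therefore, up to a constant independent of $F$, expectation over the $\xi_i$. By Tonelli's theorem we may integrate over $u$ first, and in that integral we replace $u$ by $u-\bar\xi$. This gives

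$$E\,F(g_n(\mathbf X_n))=\frac{I_n(F)}{I_n(1)},\qquad I_n(F):=E\int_{\mathbb R}F(u+B_n)\,e^{-H_n(u+B_n)}\,du. \tag{3.6}$$

Next we pass to the limit in (3.6). Fix $u$ and a path of $B$. By (3.5) and (3.2), $V_n(u+B_n(t))\to q(u+B_\infty(t))^2$ uniformly in $t$. Since $n\varepsilon_n\to1$, convergence of Riemann sums yields $H_n(u+B_n)\to H(u+B_\infty)$. Also $F(u+B_n)\to F(u+B_\infty)$. Because the numbers $B_n(i/n)$ sum to zero, (3.3) gives

$$H_n(u+B_n)\ \ge\ \frac{\kappa\varepsilon_n}2\sum_{i=0}^{n-1}\big(u+B_n(i/n)\big)^2\ \ge\ \frac{\kappa\,n\varepsilon_n}{2}\,u^2 .$$

As soon as $n\varepsilon_n\ge\frac12$, the integrand in (3.6) is thus at most $e^{-\kappa u^2/4}$, whatever the path. By dominated convergence,

$$I_n(F)\to I(F):=E\int_{\mathbb R}F(u+B_\infty)\,e^{-H(u+B_\infty)}\,du,$$

and $0<I(1)<\infty$. Let $\mu$ be the law of $u+B_\infty$ under the probability measure $I(1)^{-1}e^{-H(u+B_\infty)}\,du\,dP$, where $P$ is the law of $B$. We have shown that $E\,F(g_n(\mathbf X_n))\to\int F\,d\mu$ for every such $F$. Hence the law of $g_n(\mathbf X_n)$ converges weakly to $\mu$.

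It remains to identify $\mu$. Its definition involves only $q$, so we may compute it from any sequence $(\varepsilon_n,V_n)$ that meets the hypotheses. Take $\varepsilon_n=\varepsilon_n^*$ and $V_n(x)=q_n^*x^2$, with $\kappa=\inf_n q_n^*>0$. Given rational $t_1,\dots,t_k\in[0,1)$, let $n\to\infty$ through multiples of a common denominator. By Lemma 1, for each such $n$ the values of $g_n(\mathbf X_n)$ at these points are centered Gaussian with covariance matrix $(R(t_j,t_l))$. The same is therefore true under $\mu$. Continuity of the paths and of $R$ extends this to arbitrary $t_1,\dots,t_k$, and so $\mu=\mathscr P$. ∎

**Corollary 1.** *Let $\mathbf Y_n$ have the distribution (1.1), with $A$, $Q$ and $c$ as in (1.2) and (1.3). If $n\to\infty$ and $\varepsilon\to0$ with $n\varepsilon\to1$, then the law of $g_n(\mathbf Y_n/\sqrt\varepsilon)$ converges weakly on $C(M)$ to $\mathscr P$.*

*Proof.* The value $c(0)$ does not affect $Q$, so take $c(0)=0$. Write $\varepsilon=\varepsilon_n$. The density of $\mathbf Y_n/\sqrt{\varepsilon_n}$ has the form (3.1) with $V_n(x)=x^2\big(q+c(\sqrt{\varepsilon_n}\,x)\big)$. The first part of (1.3) gives (3.2), and the second gives (3.3) with $\kappa=q-\delta$. ∎

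Corollary 1 contains Theorems 1 and 3 of Grenander and Sethuraman (1994), without their condition $c(y)\le y^2$.

## 4. Remarks

The likelihood ratio argument of Grenander and Sethuraman also shows that their Gaussian and non-Gaussian fields are asymptotically equal in total variation. The present proof gives this too. Take two sequences that satisfy the hypotheses of Theorem 1 with the same $q$ and the same $\varepsilon_n$. By (3.6), the two laws of $g_n(\mathbf X_n)$ are images, under the same map $(u,B)\mapsto u+B_n$, of measures with densities of the form $e^{-H_n(u+B_n)}/I_n(1)$ with respect to $du\,dP$. By dominated convergence both densities tend in $L^1$ to $e^{-H(u+B_\infty)}/I(1)$. The total variation distance between the two laws therefore tends to zero.

The limit $\mathscr P$ is the law of the periodic Ornstein–Uhlenbeck process. Its two-sided Markov property on the circle is studied by Klein and Landau (1981) and Norris (1998), and Theorem 2 of Grenander and Sethuraman represents it as a Wiener integral. Neither fact was used above.

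Formula (3.6) relies on the acceptor function being Gaussian and on the graph being a cycle. We make no claim about the lattice models in Section 4 of Grenander and Sethuraman, whose limits need not be continuous functions. That paper also reports extensions to other Markov random fields by Chow (1990) and by Kurien and Sethuraman (1993), the latter with a stable limit. Those extensions are not treated here, and we have not compared their proofs with ours.
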